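# A Short Proof of the Feasibility Criterion for Tree-Shaped Gas Networks with Compressors

Claude

*Autonomous unpublished manuscript*

Gugat and Schuster described the feasible loads of a stationary gas network with compressors by eleven families of inequalities. We give a short, self-contained proof of their theorem. The network is a tree directed away from its root, the compressor controls are fixed and positive, and each pressure is restricted to a nonempty compact interval of nonnegative numbers. The main observation is that a comparison of two pressures does not depend on the upstream point to which both are traced back. Applied to the network equations, it says that one quantity is constant on the tree. Applied to the pressure bounds, it gives all eleven families at once.

## 1. Introduction

This paper concerns the question of which loads a stationary gas network can serve within given pressure bounds. When the demand is random, this question must be answered for many load vectors, so an explicit criterion is valuable. Our aim is a simpler proof of the criterion of Gugat and Schuster [1, Theorem 5] for trees with compressors.

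Models of gas networks are surveyed in [2]. For networks without compressors, Gotzes, Heitsch, Henrion and Schultz [3] characterize feasibility by comparing pressure bounds that are shifted by the pressure loss from the root. Passive trees are also described through their root pressure in [4, 5]. In [1] the criterion is extended to trees with compressors. Later work on this model includes [6], on the shape of the feasible set, and the thesis [7]. We know of no simpler proof in the literature than the one in [1], although the full texts of [6, 7] were not available for comparison.

The proof in [1] treats the two implications separately. For necessity, it substitutes the compressor equations into each other along paths. For sufficiency, it intersects several families of intervals and constructs pressures. It then checks the bounds, the pipe equations and, by another nested substitution, the compressor equations. We keep the decomposition into subgraphs from [1] and the idea of intersecting intervals of root pressures from [1, 3]. Our contribution is to replace the substitutions and the checks by one composition identity, proved in Lemma 2. The proof becomes a single chain of equivalences, and it uses no result from the cited papers.

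In Section 2 we set up the model. In Section 3 we state and prove the theorem. Section 4 solves an example from [1] by hand, and Section 5 compares the two proofs.

## 2. Mathematical Modeling

### 2.1. Model Description

Let $G=(\mathcal V^+,\mathcal E)$ be a rooted tree with $n+1$ nodes. As in [1], each edge $e$ points away from the root, from its foot $f(e)$ to its head $h(e)$. The edges are divided into pipes $\mathcal E_F$ and compressors $\mathcal E_C$. Column $e$ of the incidence matrix $A^+$ has the entry $1$ at $h(e)$, the entry $-1$ at $f(e)$, and zeros elsewhere.

A load vector $b^+\in\mathbb R^{n+1}$ is *balanced* if its entries sum to zero. The flows $q$ and the pressures $p$ have to satisfy

$$A^+q=b^+, \tag{1}$$

$$p_{f(e)}^2-p_{h(e)}^2=\phi_e|q_e|q_e\qquad(e\in\mathcal E_F), \tag{2}$$

$$p_{h(e)}^2=u_e\,p_{f(e)}^2\qquad(e\in\mathcal E_C), \tag{3}$$

$$p_v^{\min}\le p_v\le p_v^{\max}\qquad(v\in\mathcal V^+). \tag{4}$$

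The pipe coefficients $\phi_e$, the controls $u_e$ and the bounds are given real numbers. In [1], equation (3) is written as a quotient, and the two forms agree whenever that quotient is defined. Throughout we assume

$$0\le p_v^{\min}\le p_v^{\max}\quad(v\in\mathcal V^+),\qquad u_e>0\quad(e\in\mathcal E_C). \tag{5}$$

These conditions belong to the setting of [1], although its Theorem 5 does not list them. The model there has $u_e\ge1$, and the proof squares the bounds and takes their intervals to be nonempty. We need no assumption on the signs of the loads.

### 2.2. The Feasible Set

Deleting the $m_2:=|\mathcal E_C|$ compressor edges leaves trees $G_1,\dots,G_{m_2+1}$, where $G_1$ contains the root. The nodes of $G_i$ are $v_{i,0},\dots,v_{i,n_i}$, with $v_{i,0}$ nearest to the root. In particular, the head of every compressor is one of the nodes $v_{i,0}$.

Let $A_i$ be the incidence matrix of $G_i$ without the row of $v_{i,0}$. It is invertible: if the nodes are ordered by depth and the edges by their heads, it is triangular with unit diagonal. We write $q_i$ for the flows in $G_i$. For $\tilde b^+\in\mathbb R^{n+1}$, we write $\tilde b_i$ for the entries at $v_{i,1},\dots,v_{i,n_i}$.

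**Definition 1** ([1, (19)]). A balanced vector $\tilde b^+$ is *feasible*, written $\tilde b^+\in\widetilde M$, if there are flows and pressures that satisfy (2)–(4) and

$$A_iq_i=\tilde b_i\qquad(i=1,\dots,m_2+1). \tag{6}$$

This definition covers the original system. For balanced $b^+$, the root row of (1) is redundant, so (1) has exactly one solution $q$ by the same triangularity. Moving its compressor terms to the right-hand side gives a balanced vector $\tilde b^+$, for which (6) determines the same pipe flows. Hence (1)–(4) is solvable if and only if $\tilde b^+\in\widetilde M$.

## 3. Explicit Characterization of the Feasible Loads

We first introduce the quantities that occur in the theorem. Fix $\tilde b^+$, let $\Phi_i$ be the diagonal matrix of the coefficients $\phi_e$ in $G_i$, and put

$$g_i:=(A_i^T)^{-1}\,\Phi_i\,\bigl(|A_i^{-1}\tilde b_i|\;A_i^{-1}\tilde b_i\bigr), \tag{7}$$

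where the modulus and the product in the last bracket are taken componentwise. Let $g(v_{i,k})$ be the $k$-th entry of $g_i$ for $k\ge1$, and let $g(v_{i,0}):=0$.

We say that $G_r$ *precedes* $G_i$ if the path from the root to $v_{i,0}$ contains $v_{r,0}$. This includes $r=1$ and $r=i$. In that case let $c_1,\dots,c_m$ be the compressors on the path from $v_{r,0}$ to $v_{i,0}$, in this order, and set

$$\Pi_{r,i}:=u_{c_1}\cdots u_{c_m},\qquad \Sigma_{r,i}:=\sum_{s=1}^m\frac{g(f(c_s))}{u_{c_1}\cdots u_{c_{s-1}}}. \tag{8}$$

Empty products are $1$ and empty sums are $0$. These are the quantities (24) and (23) of [1], with the summands reordered. For a node $v$ of $G_i$, we define

$$T_{r,i}(x):=\frac{x}{\Pi_{r,i}}+\Sigma_{r,i},\qquad F_{r,v}(x):=T_{r,i}\bigl(x+g(v)\bigr). \tag{9}$$

By (5), these affine maps are strictly increasing. One can think of $F_{r,v}$ as tracing a squared pressure at $v$ back to $v_{r,0}$, much as voltages are referred to one side of a transformer.

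**Lemma 2.** *Let $G_r$ precede the subgraphs that contain $v$ and $w$. Then for all $x,y\in\mathbb R$,*

$$F_{r,v}(x)\le F_{r,w}(y)\iff F_{1,v}(x)\le F_{1,w}(y), \tag{10}$$

*and the same holds with $=$ in place of $\le$.*

*Proof.* If $G_r$ precedes $G_i$, we split the path from the root to $v_{i,0}$ at $v_{r,0}$. Then (8) gives

$$\Pi_{1,i}=\Pi_{1,r}\Pi_{r,i},\qquad \Sigma_{1,i}=\Sigma_{1,r}+\frac{\Sigma_{r,i}}{\Pi_{1,r}},$$

that is, $T_{1,i}=T_{1,r}\circ T_{r,i}$. So the second relation in (10) arises from the first by applying the strictly increasing map $T_{1,r}$ to both sides. $\square$

For two subgraphs $G_i$ and $G_j$, let $k^*=k^*_{i,j}$ be the index of the last subgraph, seen from the root, that precedes both. In the numbering of [1], this is the largest index of a subgraph that precedes both. Note that $k^*_{i,i}=i$. Writing $p_{i,k}$ for $p_{v_{i,k}}$, we abbreviate

$$\begin{aligned}
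\underline a_i&:=(p_{i,0}^{\min})^2, &\qquad \underline d_i&:=\max_{k=1,\dots,n_i}\bigl[(p_{i,k}^{\min})^2+g(v_{i,k})\bigr],\\
\overline a_i&:=(p_{i,0}^{\max})^2, & \overline d_i&:=\min_{k=1,\dots,n_i}\bigl[(p_{i,k}^{\max})^2+g(v_{i,k})\bigr].
\end{aligned} \tag{11}$$

If $n_i=0$, the conditions below that contain $\underline d_i$ or $\overline d_i$ are void.

**Theorem 3** (Gugat and Schuster [1, Theorem 5]). *Consider the tree network of Section 2, with bounds and controls that satisfy (5). A balanced vector $\tilde b^+$ lies in $\widetilde M$ if and only if, for all $i$,*

$$\underline a_i\le\overline d_i,\qquad \overline a_i\ge\underline d_i,\qquad \underline d_i\le\overline d_i, \tag{12}$$

*and, for all $i<j$ with $k^*=k^*_{i,j}$,*

$$\begin{aligned}
T_{k^*,i}(\underline a_i)&\le T_{k^*,j}(\overline a_j), &\qquad T_{k^*,i}(\overline a_i)&\ge T_{k^*,j}(\underline a_j),\\
T_{k^*,i}(\underline a_i)&\le T_{k^*,j}(\overline d_j), & T_{k^*,i}(\overline a_i)&\ge T_{k^*,j}(\underline d_j),\\
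T_{k^*,i}(\underline d_i)&\le T_{k^*,j}(\overline a_j), & T_{k^*,i}(\overline d_i)&\ge T_{k^*,j}(\underline a_j),\\
T_{k^*,i}(\underline d_i)&\le T_{k^*,j}(\overline d_j), & T_{k^*,i}(\overline d_i)&\ge T_{k^*,j}(\underline d_j).
\end{aligned} \tag{13}$$

The inequalities (12) are (25)–(27) of [1]. The inequalities (13), read row by row, are (28)–(35) of [1]. Each of them compares a lower pressure bound with an upper one.

*Proof of Theorem 3.* **The equations.** Condition (6) means $q_i=A_i^{-1}\tilde b_i$, so only the pressures remain to be chosen. Let $e$ be an edge from a node $v$ of $G_r$ to a node $w$.

- If $e$ is a pipe, row $e$ of $A_r^Tg_r$ is $g(w)-g(v)$, and by (7) it equals $\phi_e|q_e|q_e$. So (2) is equivalent to $p_v^2+g(v)=p_w^2+g(w)$.
- If $e$ is a compressor, then $w=v_{j,0}$ for some $j$, with $g(w)=0$, $\Pi_{r,j}=u_e$ and $\Sigma_{r,j}=g(v)$. Equation (3) is equivalent to $p_v^2+g(v)=p_w^2/u_e+g(v)$.

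In both cases the equation of $e$ reads

$$F_{r,v}(p_v^2)=F_{r,w}(p_w^2), \tag{14}$$

and by Lemma 2 we may replace $r$ by $1$. Since $G$ is connected, (2) and (3) hold if and only if $F_{1,v}(p_v^2)$ has the same value at all nodes $v$.

**The bounds.** As $p_v$ runs through $[p_v^{\min},p_v^{\max}]$, the number $F_{1,v}(p_v^2)$ runs through the interval

$$I_v:=\Bigl[F_{1,v}\bigl((p_v^{\min})^2\bigr),\;F_{1,v}\bigl((p_v^{\max})^2\bigr)\Bigr]. \tag{15}$$

Hence $\tilde b^+$ is feasible if and only if the intervals $I_v$ have a common point. This happens exactly when no left endpoint exceeds a right endpoint, since the largest left endpoint is then a common point. By Lemma 2, this condition is equivalent to

$$F_{k^*,v}\bigl((p_v^{\min})^2\bigr)\le F_{k^*,w}\bigl((p_w^{\max})^2\bigr)\qquad\text{for all }v,w\in\mathcal V^+, \tag{16}$$

where $k^*$ is formed from the subgraphs of $v$ and $w$.

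**The eleven families.** Divide each $G_i$ into the two blocks $\{v_{i,0}\}$ and $\{v_{i,1},\dots,v_{i,n_i}\}$. Let $v$ and $w$ in (16) each run through one block. Then $k^*$ is fixed and the maps $T$ are increasing, so only the largest value of $(p_v^{\min})^2+g(v)$ and the smallest value of $(p_w^{\max})^2+g(w)$ matter. These are the numbers (11). The four ordered pairs of blocks within $G_i$ give (12) and the inequality $\underline a_i\le\overline a_i$, which holds by (5). For $i<j$, the eight ordered pairs consisting of one block of $G_i$ and one of $G_j$ give (13). $\square$

The intervals (15) also give the form of the criterion that is most convenient for computation.

**Corollary 4.** *Under the assumptions of Theorem 3, a balanced vector $\tilde b^+$ is feasible if and only if*

$$\max_{v\in\mathcal V^+}F_{1,v}\bigl((p_v^{\min})^2\bigr)\le\min_{v\in\mathcal V^+}F_{1,v}\bigl((p_v^{\max})^2\bigr). \tag{17}$$

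*This can be tested with $O(n)$ arithmetic operations and comparisons.*

*Proof.* Inequality (17) says that the intervals (15) have a common point. The flows are found by summing the loads in each $G_i$, starting from its leaves. One pass from the root then gives the remaining data. Along a pipe $e$ from $v$ to $w$, we have $g(w)=g(v)+\phi_e|q_e|q_e$. Along a compressor $e$ from a node $v$ of $G_r$ to $v_{j,0}$, we have $\Pi_{1,j}=u_e\Pi_{1,r}$ and $\Sigma_{1,j}=\Sigma_{1,r}+g(v)/\Pi_{1,r}$. $\square$

Criterion (17) is implicit in [1], where the intersection of the intervals $I_v$ appears as the set $P_0$ in equation (50).

## 4. An Example

We revisit Example 2 of [1]. The network is a path $v_0\to v_1\to v_2\to v_3$ whose middle edge is a compressor with control $u$. Both pipes have $\phi_e=1$. The bounds are $p^{\min}=(2,1,1,1)$ and $p^{\max}=(3,2,2,2)$, and the loads at $v_1,v_2,v_3$ are $1,0,\tfrac32$.

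The pipe flows are $\tfrac52$ and $\tfrac32$. Thus $g(v_1)=\Sigma_{1,2}=\tfrac{25}4$, $g(v_3)=\tfrac94$ and $\Pi_{1,2}=u$. After subtracting $\tfrac{25}4$, the four intervals (15) are

$$\Bigl[-\frac94,\frac{11}4\Bigr],\qquad[1,4],\qquad\Bigl[\frac1u,\frac4u\Bigr],\qquad\Bigl[\frac{13}{4u},\frac{25}{4u}\Bigr].$$

The first two meet in $[1,\tfrac{11}4]$ and the last two in $[\tfrac{13}{4u},\tfrac4u]$. So the load is feasible exactly for $\tfrac{13}{11}\le u\le4$. The smallest control, $\tfrac{13}{11}$, agrees with the value $1.1818$ found numerically in [1].

## 5. Conclusion

We have proved Theorem 5 of [1], with its original inequalities, for trees directed away from the root and under the model assumptions (5). Lemma 2 is used twice.

Its first use treats each edge by itself and gives an equivalence. This removes the nested substitutions (42)–(48) of [1], as well as the construction and verification of a solution in (53)–(64).

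Its second use moves a comparison from $G_1$ to $G_{k^*}$. The proof in [1] needs this step in (52) but leaves it unstated, since its intervals refer to $G_1$ and its inequalities to $G_{k^*}$. With this step, the eleven families are the single condition (16), sorted by the positions of the two nodes.
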